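\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\argmin}{argmin}

\title{Critical growth of the penalty parameter in second order dynamical systems for constrained convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We determine how fast $\beta$ may grow in the system $\ddot x(t)+\gamma\dot x(t)+\nabla\phi(x(t))+\beta(t)\nabla\psi(x(t))=0$ if all trajectories are to converge weakly to a minimizer of $\phi$ over $\argmin\psi$. Here $\phi$ and $\psi$ are convex functions on a Hilbert space, bounded below and with Lipschitz gradients, and a solution is assumed to exist. For $\beta\to+\infty$ satisfying the Attouch--Czarnecki condition, Bo\c{t} and Csetnek proved convergence when $0\le\dot\beta\le k\beta$ with $k<\gamma$. We extend this to $k\le\gamma$, and to $k\le(1+\frac1{4\kappa-3})\gamma$ when $\psi$ has quadratic growth with condition number $\kappa$. The first bound is optimal already in $\R^5$. For every $\kappa>1$, the second is the best bound valid in all finite dimensions. For $\beta(t)=e^{kt}$ with $k$ beyond these bounds, the objective no longer restricts the asymptotic behavior. Given a bounded closed convex set $C$ of sufficiently large codimension, any $\phi$, and any curve in $C$ with three bounded derivatives, we construct a penalty $\psi$ of the respective class with $\argmin\psi=C$ and a trajectory asymptotic to that curve. In particular, a trajectory can converge to a non-optimal point although $\phi$ is strongly convex.\vspace{1ex}

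\noindent\textbf{Key Words.} dynamical systems, penalty methods, quadratic growth, convex interpolation, resonance\vspace{1ex}

\noindent\textbf{AMS subject classification.} 34D05, 34G20, 37N40, 90C25

\section{Introduction}\label{sec1}

Let $\HH$ be a real Hilbert space and let $\phi,\psi:\HH\to\R$ be convex functions with Lipschitz continuous gradients. The problem
\begin{equation}\label{opt}
\min_{x\in C}\phi(x),\qquad C:=\argmin\psi,
\end{equation}
can be approached through the heavy ball system with penalty term
\begin{equation}\label{sys}
\ddot x(t)+\gamma\dot x(t)+\nabla\phi(x(t))+\beta(t)\nabla\psi(x(t))=0,
\end{equation}
where $\gamma>0$ and $\beta(t)\to+\infty$. Attouch and Czarnecki \cite{AC10} analyzed the first order version of \eqref{sys}, with $\min\psi=0$, under the condition
\begin{equation}\tag{$H$}
\int_0^{+\infty}\beta(t)\left[\psi^*\left(\frac{v}{\beta(t)}\right)-\sigma_C\left(\frac{v}{\beta(t)}\right)\right]dt<+\infty\qquad\forall v\in\ran N_C .
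\end{equation}
Here $\psi^*$ is the Fenchel conjugate of $\psi$, and $\sigma_C$ and $N_C$ are the support function and the normal cone of $C$.

Bo\c{t} and Csetnek \cite{BC} treated \eqref{sys} itself, answering a question from \cite{AC17}. Under $(H)$ and the growth restriction
\begin{equation}\label{growth}
0\le\dot\beta\le k\beta\quad\text{with }k<\gamma,
\end{equation}
they proved that every trajectory converges weakly to a solution of \eqref{opt}, that $\phi(x(t))$ tends to the optimal value, and that $\dot x(t)\to0$ and $\beta(t)\psi(x(t))\to0$. For strongly convex $\phi$ they obtained strong convergence. Since the constraint violation is controlled by $1/\beta$, one would like $\beta$ to grow as fast as possible. We ask how far \eqref{growth} can be relaxed.

Part of the answer is contained in work on Nesterov's equation. For $\beta(t)=e^{kt}$, the change of time $s=\frac2ke^{kt/2}$ turns \eqref{sys} into
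\[
x''+\frac{\alpha}{s}x'+\nabla\psi(x)+\frac{4}{k^2s^2}\nabla\phi(x)=0,\qquad\alpha=1+\frac{2\gamma}{k}.
\]
Thus $k<\gamma$ means $\alpha>3$, which is also the range of the bilevel results in \cite{BCCH}. For $\phi=0$, convergence at $\alpha=3$ is due to Jang and Ryu \cite{JR}; see also Bo\c{t}, Fadili and Nguyen \cite{BFN}. Again for $\phi=0$, Morteza \cite{M1,M2} constructed nonconvergent trajectories in the plane for every $\alpha\in(0,3)$, in \cite{M2} with $\psi\in C^\infty$ and $\nabla\psi$ Lipschitz. These examples leave two questions open. When $\phi=0$ every feasible point is optimal, so they do not show whether \eqref{sys} can fail to minimize $\phi$, for instance when $\phi$ is strongly convex. Moreover, the functions in \cite{M2} are flat along the set of minimizers at its endpoints. They therefore lack quadratic growth, the usual sufficient condition for $(H)$.

In this paper we answer both questions. We say that $\psi$ has quadratic growth with condition number $\kappa\ge1$ if $\nabla\psi$ is $L$-Lipschitz and $\psi\ge\frac{L}{2\kappa}d_C^2$ for some $L>0$, where $d_C$ is the distance to $C$. For every $\kappa>1$ we show that
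\[
k=\Big(1+\frac1{4\kappa-3}\Big)\gamma
\]
is the largest growth rate that guarantees convergence to a solution for all such penalties, in all dimensions. Without a bound on $\kappa$ the largest rate is $k=\gamma$, and this is already so in $\R^5$ with $\phi=\frac12\|\cdot\|^2$. Convergence holds at the critical rate itself, for every $\beta\to+\infty$ that satisfies $(H)$ and $0\le\dot\beta\le k\beta$ (Theorem \ref{th-conv}).

Our main result, Theorem \ref{th-main}, describes what can happen above the critical rate. One may prescribe the objective $\phi$, a bounded feasible set $C$ of large enough codimension, and a curve $u$ in $C$ with three bounded derivatives. There are then a penalty with quadratic growth and a trajectory with $\|x(t)-u(t)\|\to0$. The penalty and the initial data depend on $\phi$ and $u$. Codimension four suffices if $\kappa$ may be large. For fixed $\kappa$, our codimension grows as $k$ approaches the critical rate, and we show on a model problem that this cannot be avoided (Proposition \ref{prop-dim}).

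The proofs borrow several ideas. Smoothness and quadratic growth are known to improve the convexity inequality \cite[Lemma 2.6]{ADR}; that lemma gives the factor $1+\frac1{4\kappa}$, which we sharpen. At the critical rate we identify the limit by subtracting two energies, as in \cite{JR}. That fast transverse oscillations exert a force along a constraint goes back to Rubin and Ungar \cite{RU}, and it also drives the examples in \cite{M1,M2}. We prescribe the trajectory first and recover $\psi$ by smooth convex interpolation \cite{THG,AM}, as was done for cycles of the discrete heavy ball method in \cite{GTD}. The new ingredient is the trajectory. It passes its energy through an infinite chain of resonant circular modes, which occupy finitely many planes. In this way it imitates motion in the potential $\|\cdot\|^p$, $1<p<2$, without meeting unbounded curvature.

\section{Preliminaries}\label{sec2}

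We keep the standing hypotheses of \cite{BC}:
\begin{itemize}
\item[$(H_\psi)$] $\psi:\HH\to[0,+\infty)$ is convex with Lipschitz gradient, and $C=\psi^{-1}(0)\ne\emptyset$;
\item[$(H_\phi)$] $\phi:\HH\to\R$ is convex and bounded below with Lipschitz gradient, and the solution set $S$ of \eqref{opt} is nonempty.
\end{itemize}
The function $\beta:[0,+\infty)\to(0,+\infty)$ is always of class $C^1$. By the Cauchy--Lipschitz theorem, a position and a velocity given at any time determine a unique $C^2$ solution of \eqref{sys} on $[0,+\infty)$, which we call a trajectory. For $\kappa,p\ge1$ we consider two further conditions:
\begin{itemize}
\item[$(Q_\kappa)$] for some $L>0$, $\nabla\psi$ is $L$-Lipschitz and $\psi\ge\frac L{2\kappa}d_C^2$;
\item[$(F_p)$] $\langle\nabla\psi(x),x-z\rangle\ge p\,\psi(x)$ for all $x\in\HH$ and $z\in C$.
\end{itemize}
The second is the flatness condition used in \cite{CEG,ADR}. By convexity, $(F_1)$ always holds.

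\begin{remark}\label{rem-H}
Under $(Q_\kappa)$ we have $0\le\psi^*-\sigma_C\le\frac{\kappa}{2L}\|\cdot\|^2$ on $\ran N_C$. Hence $(H)$ holds whenever $1/\beta$ is integrable.
\end{remark}

A convex function $\Phi$ with $L$-Lipschitz gradient satisfies (see \cite[Theorem 18.15]{BauC})
\begin{equation}\label{smooth}
\frac1{2L}\|\nabla\Phi(y)-\nabla\Phi(x)\|^2\le\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle\le\frac L2\|y-x\|^2 .
\end{equation}

\begin{lemma}\label{l-flat}
Under $(H_\psi)$, condition $(Q_\kappa)$ implies $(F_{p_\kappa})$, where $p_\kappa:=1+\frac1{4\kappa-3}$.
\end{lemma}

\begin{proof}
We may take $L=1$. Put $f=\psi(x)$, $g=\nabla\psi(x)$ and $A=f+\frac32\|g\|^2$. By \eqref{smooth}, $\psi(x+g)\le A$ and
\begin{equation}\label{coco}
\langle g,x-z\rangle\ge f+\tfrac12\|g\|^2\qquad\forall z\in C.
\end{equation}
Thus $A\le\langle g,x+g-z\rangle$ for all $z\in C$, so $A\le\|g\|\,d_C(x+g)\le\|g\|\sqrt{2\kappa A}$. Hence $A\le2\kappa\|g\|^2$, that is,
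\begin{equation}\label{PL}
\tfrac12\|g\|^2\ge(p_\kappa-1)f.
\end{equation}
Now combine \eqref{coco} and \eqref{PL}.
\end{proof}

The next lemma adapts the interpolation theorems of \cite{THG,AM} to a prescribed set of minimizers and prescribed growth.

\begin{lemma}\label{l-int}
Let $\kappa>1$ and let $C\subseteq\HH$ be nonempty, closed and convex. Suppose that a family $(x_t,g_t,f_t)$ in $\HH\times\HH\times\R$ satisfies, for all indices $s,t$ and all $z\in C$,
\begin{enumerate}
\item[(a)] $f_s-f_t-\langle g_t,x_s-x_t\rangle-\frac12\|g_s-g_t\|^2\ge0$;
\item[(b)] $f_t+\langle g_t,z-x_t\rangle+\frac12\|g_t\|^2\le0$;
\item[(c)] $2f_t-\|g_t\|^2\ge d_C(x_t-g_t)^2/(\kappa-1)$.
\end{enumerate}
Then there is a function $\psi$ satisfying $(H_\psi)$ and $(Q_\kappa)$ with $L=1$ such that $\argmin\psi=C$, $\psi(x_t)=f_t$ and $\nabla\psi(x_t)=g_t$ for all $t$.
\end{lemma}

\begin{proof}
Set $y_t=x_t-g_t$ and $F_t=f_t-\frac12\|g_t\|^2$, and define the lower semicontinuous convex function
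\[
\Psi(y)=\max\Big\{\frac{d_C(y)^2}{2(\kappa-1)},\ \sup_t\big(F_t+\langle g_t,y-y_t\rangle\big)\Big\}.
\]
Condition (a) reads $F_s\ge F_t+\langle g_t,y_s-y_t\rangle$. Together with (c) it gives $\Psi(y_t)=F_t$ and $g_t\in\partial\Psi(y_t)$. By (b), $\Psi=0$ on $C$.

The Moreau envelope $\psi(x)=\min_y\{\Psi(y)+\frac12\|x-y\|^2\}$ is convex, has a $1$-Lipschitz gradient and vanishes on $C$. For $x=x_t$ the minimum is attained at $y_t$, so $\psi(x_t)=f_t$ and $\nabla\psi(x_t)=g_t$. Finally,
\[
d_C(x)^2\le\big(d_C(y)+\|x-y\|\big)^2\le\kappa\Big(\frac{d_C(y)^2}{\kappa-1}+\|x-y\|^2\Big)
\]
for all $y$, which gives $\psi\ge d_C^2/(2\kappa)$.
\end{proof}

\section{Convergence up to the critical growth rate}\label{sec3}

In \cite{BC}, the strict inequality $k<\gamma$ leaves a positive multiple of $\beta\psi$ in the energy estimate, and $(H)$ is applied to that term. At the critical rate this term can vanish. We therefore treat the times of fast growth separately, using the weight $\sqrt\beta$ there.

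\begin{theorem}\label{th-conv}
Let $(H_\psi)$, $(H_\phi)$, $(H)$ and $(F_p)$ hold. Suppose that $\beta(t)\to+\infty$ and $0\le\dot\beta\le k\beta$ with $k\le p\gamma$. Then every trajectory of \eqref{sys} has the following properties as $t\to+\infty$:
\begin{enumerate}
\item[(i)] $x$, $\dot x$ and $\beta\psi(x)$ are bounded, and $\phi(x(t))\to\min_C\phi$;
\item[(ii)] $x(t)$ converges weakly to a point of $S$, and strongly if $\phi$ is strongly convex;
\item[(iii)] if $k<p\gamma$, then $\|\dot x\|^2$ and $\beta\psi(x)$ are integrable and tend to $0$.
\end{enumerate}
One may always take $p=1$, and $p=p_\kappa$ under $(Q_\kappa)$.
\end{theorem}

\begin{proof}
Fix $z\in S$, so that $v:=-\nabla\phi(z)\in N_C(z)$. For $b>0$ let
\[
\Gamma(b)=b\big[\psi^*(v/b)-\sigma_C(v/b)\big]=\sup_{y\in\HH}\{\langle v,y-z\rangle-b\psi(y)\}.
\]
This function is nonnegative and nonincreasing. Since $\ran N_C$ is a cone, $(H)$ gives $\int_0^\infty\Gamma(c\beta(t))\,dt<+\infty$ for every $c>0$. In particular $\Gamma$ is finite everywhere. Also,
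\begin{equation}\label{Gamma}
\int_{\beta(0)}^{\infty}\Gamma(b)\frac{db}{b}=\int_0^\infty\Gamma(\beta)\frac{\dot\beta}{\beta}\,dt\le p\gamma\int_0^\infty\Gamma(\beta)\,dt<+\infty.
\end{equation}
By convexity $\phi(y)-\phi(z)\ge-b\psi(y)-\Gamma(b)$, and so
\begin{equation}\label{abs}
|\phi(y)-\phi(z)|\le\phi(y)-\phi(z)+2b\psi(y)+2\Gamma(b).
\end{equation}

Let $A=\{t:\dot\beta(t)>\frac{p\gamma}2\beta(t)\}$. Put $b(t)=\sqrt{\beta(t)}$ on $A$ and $b(t)=p\beta(t)/4$ elsewhere. Since $1_A\le\frac{2}{p\gamma}\dot\beta/\beta$, we get from \eqref{Gamma}
\[
\int_A\frac{dt}{\sqrt\beta}\le\frac2{p\gamma}\int_0^\infty\frac{\dot\beta}{\beta^{3/2}}\,dt<+\infty,\qquad
\int_A\Gamma(\sqrt\beta)\,dt\le\frac4{p\gamma}\int_{\sqrt{\beta(0)}}^\infty\Gamma(b)\frac{db}b<+\infty .
\]
Hence $t\mapsto\Gamma(b(t))$ is integrable on $[0,+\infty)$.

Define the nonnegative energy
\[
V_z=\tfrac12\|\dot x+\gamma(x-z)\|^2+\phi(x)-\inf_\HH\phi+\beta\psi(x).
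\]
By \eqref{sys}, $\dot V_z=-\gamma\langle\nabla\phi(x)+\beta\nabla\psi(x),x-z\rangle+\dot\beta\psi(x)$. Convexity of $\phi$ and $(F_p)$ give
\begin{equation}\label{lyap}
\dot V_z+\gamma\big(\phi(x)-\phi(z)\big)+(p\gamma\beta-\dot\beta)\psi(x)\le0.
\end{equation}
We insert \eqref{abs} with $b=b(t)$. Outside $A$ we have $2\gamma b\le p\gamma\beta-\dot\beta$, and on $A$ we have $b\psi(x)\le V_z/\sqrt\beta$. Therefore
\[
\dot V_z+\gamma|\phi(x)-\phi(z)|\le\frac{2\gamma\,1_A}{\sqrt\beta}V_z+2\gamma\Gamma(b(t)).
\]
By Gronwall's lemma $V_z$ is bounded, so the right-hand side is integrable. Consequently $V_z$ has a finite limit and $\phi(x)-\phi(z)$ is integrable.

(i) The functions $\beta\psi(x)$ and $\dot x+\gamma x$ are bounded. Variation of constants shows that $x$, and then $\dot x$, are bounded. So $\phi(x)-\phi(z)$ is Lipschitz in $t$. Being integrable, it tends to $0$.

(ii) By (i) and weak lower semicontinuity, all weak sequential cluster points of $x$ lie in $S$. Let $z_1,z_2$ be two of them and let $y=\langle x,z_2-z_1\rangle$. Then $V_{z_1}-V_{z_2}$ differs from $\gamma(\dot y+\gamma y)$ by a constant. Thus $\dot y+\gamma y$ converges, and hence so does $y$. It follows that $\langle z_1,z_2-z_1\rangle=\langle z_2,z_2-z_1\rangle$, so $z_1=z_2$. This proves weak convergence. If $\phi$ is $\mu$-strongly convex and $z$ is the weak limit, then
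\[
\tfrac\mu2\|x(t)-z\|^2\le\phi(x(t))-\phi(z)-\langle\nabla\phi(z),x(t)-z\rangle\to0 .
\]

(iii) Now \eqref{lyap} shows that $\beta\psi(x)$ is integrable. The function $E=\frac12\|\dot x\|^2+\phi(x)-\phi(z)+\beta\psi(x)$ is bounded below and satisfies $\dot E+\gamma\|\dot x\|^2\le k\beta\psi(x)$. Hence $\|\dot x\|^2$ is integrable and $E$ converges. As $E$ is integrable, its limit is $0$. The claim follows from (i).
\end{proof}

\begin{remark}
Statement (iii) can fail when $k=p\gamma$. For $\HH=\R$, $\phi=0$, $\psi(x)=x^2/2$, $p=2$ and $\beta(t)=e^{2\gamma t}$, the function $e^{-\gamma t}\cos(e^{\gamma t}/\gamma)$ is a trajectory whose velocity does not tend to $0$.
\end{remark}

\section{Trajectories with prescribed asymptotic behavior}\label{sec4}

We say that $C$ has codimension at least $n$ if $\dim(C-C)^\perp\ge n$. In this section $\psi$ is unknown, and the data are as follows:
\begin{itemize}
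\item[$(D_1)$] $\beta$ is nondecreasing and of class $C^3$, and the first three derivatives of $\log\beta$ are bounded;
\item[$(D_2)$] $C\subseteq\HH$ is nonempty, bounded, closed and convex, and $u:[0,+\infty)\to C$ is of class $C^3$ with bounded derivatives up to order three;
\item[$(D_3)$] $\phi$ is convex and bounded below with Lipschitz gradient.
\end{itemize}
Since $C$ is weakly compact, $\phi$ attains its minimum on $C$.

We first choose the constants of the construction. Let $p\in(1,2)$, $\kappa>1$, and let $N\ge2$ be an integer. We call $(p,\kappa,N)$ \emph{admissible} if there are $h\in(\frac12,1)$, $\lambda>0$ and a rational $q\in(0,1)$ such that, with $\rho:=q^{p(N-2h)/(2-p)}$,
\begin{gather}
\lambda q^{-6h}<1,\label{P1}\\
q^{-2h}\Big(\rho+\frac\lambda2(1+\rho)^2\Big)<1-\frac1p,\label{P2}\\
\frac{(q^{-h}-\lambda q^h)^2}{\kappa-1}<\frac{2\lambda}p-\lambda^2q^{-2h}.\label{P3}
\end{gather}

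\begin{lemma}\label{l-adm}
\begin{enumerate}
\item[(a)] If $\kappa>1$ and $p_\kappa<p<2$, then $(p,\kappa,N)$ is admissible for all large $N$.
\item[(b)] If $1<p<2$, then $(p,\kappa,2)$ is admissible for all large $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The number $\lambda_0=2(1-1/p)$ lies in $(\frac1{2\kappa-1},1)$. Hence
\[
\frac{2\lambda_0}p-\lambda_0^2=2\lambda_0(1-\lambda_0)>\frac{(1-\lambda_0)^2}{\kappa-1}.
\]
So for $\lambda$ slightly below $\lambda_0$, the inequalities \eqref{P1}--\eqref{P3} hold with $q$ replaced by $1$ and $\rho$ by $0$. Take $h=3/4$, then $q$ close to $1$, and then $N$ large.

(b) Take $h\in(\frac12,\frac p2)$. Then $q^{-2h}\rho=q^{(2p-4h)/(2-p)}<1-1/p$ for small $q$. Next choose $\lambda$ so small that \eqref{P1} and \eqref{P2} hold and the right-hand side of \eqref{P3} is positive. Then \eqref{P3} holds for large $\kappa$.
\end{proof}

Fix an admissible triple and corresponding $h,\lambda,q$. Assume $(D_1)$--$(D_3)$, that $e^{-p\gamma t}\beta(t)\to+\infty$, and that $C$ has codimension at least $2N$. We identify a $2N$-dimensional subspace of $(C-C)^\perp$ with $\C^N$, equipped with the real part of the Hermitian product. Its canonical basis is $\mathbf e_0,\dots,\mathbf e_{N-1}$.

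Define functions $R,r,\tau,\Omega,\theta$ of $t$ by
\[
R=(\beta e^{2\gamma t})^{-1/(p+2)},\quad r=R^{p/2},\quad q^{\tau}=R^{1-p/2},\quad\Omega=\sqrt{\lambda\beta}\,q^{-\tau},\quad\theta(t)=\int_0^t\Omega .
\]
Then $R=rq^\tau$, $r=q^{p\tau/(2-p)}$, and
\begin{equation}\label{ident}
\Omega R^2=\sqrt\lambda\,e^{-\gamma t},\quad\Omega R=\sqrt{\lambda\beta}\,r,\quad\Omega^2R=\lambda\beta R^{p-1},\quad\beta r^2=(e^{-p\gamma t}\beta)^{\frac2{p+2}}\to+\infty.
\end{equation}
By $(D_1)$, the functions $-\dot R/R$, $-\dot r/r$ and $\dot\tau$ lie between positive constants, and their first two derivatives are bounded.

Choose a smooth $w\ge0$ on $\R$ that vanishes outside $(-h,h)$ and satisfies $\sum_{j\in\Z}w(\cdot-j)^2=1$. This is possible because $h>\frac12$. For $j\in\Z$ put
\[
w_j(t)=w(\tau(t)-j),\qquad a_j=Rq^{-j}w_j,\qquad\zeta_j(t)=e^{iq^j\theta(t)}\mathbf e_{j\bmod N},
\]
and define
\begin{equation}\label{model}
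\xi=\sum_ja_j\zeta_j,\qquad g_0=\lambda R^{p-1}\sum_jq^jw_j\zeta_j,\qquad f_0=\frac\lambda pR^p=\frac\lambda pr^2 .
\end{equation}
Our trajectory will be $u+\xi$. Along it, $g_0$ and $f_0$ will be the leading parts of $\nabla\psi$ and $\psi$.

The motivation is as follows. To leading order, $R$ and $\Omega$ are the radius and angular velocity of a circular motion for the penalty $\lambda\|\cdot\|^p/p$. Its energy is of order $\beta r^2$ and blows up, but so does the curvature $\lambda R^{p-2}$ of this penalty. Stretching the plane by $q^{-j}$ multiplies the curvature by $q^{2j}$, which keeps it near $\lambda$ when $j$ is near $\tau$. Formula \eqref{model} hands the motion from each stretched plane to the next. Consecutive frequencies are in resonance because $q$ is rational.

Call $j$ \emph{active} at time $t$ if $|j-\tau(t)|<h$. At most two indices are active at a time, and they are consecutive, so their planes $\C\zeta_j$ are orthogonal. The coefficients of $\xi$ and $g_0$ are $rq^{\tau-j}w_j$ and $\lambda rq^{j-\tau}w_j$. Using $\lambda q^{-2h}<1$, we obtain
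\begin{equation}\label{basic}
\langle g_0,\xi\rangle=\lambda r^2,\quad\|\xi\|\le q^{-h}r,\quad\|g_0\|\le\lambda q^{-h}r,\quad\|\xi-g_0\|\le(q^{-h}-\lambda q^h)r .
\end{equation}
Let $W(t)=(w_j(t)e^{iq^j\theta(t)})_{j\in\Z}$, which is a unit vector of $\ell^2(\Z;\C)$. For $s,t\ge0$ write
\[
D=|s-t|+\|W(s)-W(t)\|,\qquad\bar r=\max\{r(s),r(t)\}.
\]
The leading parts satisfy condition (a) of Lemma \ref{l-int} with a margin.

\begin{lemma}\label{l-gap}
There is $c>0$ such that, for all $s,t\ge0$,
\[
\G_0(s,t):=f_0(s)-f_0(t)-\langle g_0(t),\xi(s)-\xi(t)\rangle-\tfrac12\|g_0(s)-g_0(t)\|^2\ \ge\ c\,\bar r^2\min\{1,D^2\}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=|\tau(s)-\tau(t)|$. By \eqref{basic}, $\G_0=B-\frac12\|g_0(s)-g_0(t)\|^2$, where
\[
B=\frac\lambda pr(s)^2+\lambda\Big(1-\frac1p\Big)r(t)^2-\langle g_0(t),\xi(s)\rangle .
\]
Note that $1/p>1-1/p$.

\emph{Case 1: $\Delta>N-2h$.} Here $\min\{r(s),r(t)\}\le\rho\bar r$, so \eqref{basic} gives
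\[
\G_0\ge\lambda\bar r^2\Big[1-\frac1p-q^{-2h}\Big(\rho+\frac\lambda2(1+\rho)^2\Big)\Big].
\]
The bracket is positive by \eqref{P2}.

In the remaining cases, the indices active at $s$ or at $t$ lie in an open interval of length at most $N$. They are therefore distinct modulo $N$.

\emph{Case 2: $2h<\Delta\le N-2h$.} No index is active at both times, so $g_0(t)$ is orthogonal to $\xi(s)$ and $g_0(s)$. Thus
\[
\G_0\ge\lambda\big(r(s)^2+r(t)^2\big)\Big(1-\frac1p-\frac\lambda2q^{-2h}\Big),
\]
and the last factor is positive by \eqref{P2}.

\emph{Case 3: $\Delta\le\min\{2h,N-2h\}$.} Now $\langle g_0(t),\xi(s)\rangle=\lambda R(t)^{p-1}R(s)\langle W(t),W(s)\rangle$. With $Z=RW$ and $\Phi=\frac1p\|\cdot\|^p$ on $\ell^2(\Z;\C)$, this gives
\begin{align}
B/\lambda&=\Phi(Z(s))-\Phi(Z(t))-\langle\nabla\Phi(Z(t)),Z(s)-Z(t)\rangle\nonumber\\
&=\Big[\frac{R(s)^p-R(t)^p}p-R(t)^{p-1}\big(R(s)-R(t)\big)\Big]+\frac12R(t)^{p-1}R(s)\|W(s)-W(t)\|^2.\label{breg}
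\end{align}
The ratio $R(s)/R(t)$ lies in a fixed compact subset of $(0,+\infty)$, and $|\log(R(s)/R(t))|\ge\frac{2\gamma}{p+2}|s-t|$. Taylor's formula in \eqref{breg} therefore yields $B\ge c'\bar r^2D^2$ with a constant $c'>0$.

Let $R_0=\min\{R(s),R(t)\}$. Inside the ball of radius $R_0$, replace $\Phi$ by $\frac12R_0^{p-2}\|\cdot\|^2$ plus the constant that preserves continuity. The new function has gradient $Z\mapsto\max\{\|Z\|,R_0\}^{p-2}Z$. It is convex, its gradient is $R_0^{p-2}$-Lipschitz, and it agrees with $\Phi$ to first order at $Z(s)$ and $Z(t)$. By \eqref{smooth},
\[
\tfrac12\|\nabla\Phi(Z(s))-\nabla\Phi(Z(t))\|^2\le R_0^{p-2}B/\lambda=q^{-2\max\{\tau(s),\tau(t)\}}B/\lambda .
\]
The vector $g_0$ arises from $\nabla\Phi(Z)=R^{p-1}W$ by multiplying the $j$-th coordinate by $\lambda q^j$, and only indices $j>\min\{\tau(s),\tau(t)\}-h$ occur. Hence
\[
\tfrac12\|g_0(s)-g_0(t)\|^2\le\lambda q^{-2\Delta-2h}B\le\lambda q^{-6h}B .
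\]
So $\G_0\ge(1-\lambda q^{-6h})c'\bar r^2D^2$, and \eqref{P1} completes the proof.
\end{proof}

We now set
\begin{equation}\label{defg}
x=u+\xi,\qquad g=-\frac1\beta\big(\ddot x+\gamma\dot x+\nabla\phi(x)\big).
\end{equation}
Thus $x$ solves \eqref{sys} precisely when $\nabla\psi(x(t))=g(t)$. Differentiating \eqref{model}, we find
\begin{equation}\label{vel}
\dot\xi=\sum_j(\dot a_j+i\Omega Rw_j)\zeta_j .
\end{equation}
The first identity in \eqref{ident} gives $\dot\Omega R+2\Omega\dot R+\gamma\Omega R=0$, and therefore
\[
\ddot\xi+\gamma\dot\xi=\sum_j\big(\ddot a_j+\gamma\dot a_j+2i\Omega R\dot w_j-q^j\Omega^2Rw_j\big)\zeta_j .
\]
By the other identities in \eqref{ident}, $g=g_0-\eps$ with $\eps=\eps_1+\eps_2+\eps_3+\eps_4$, where
\[
\eps_1=2r\sqrt{\frac\lambda\beta}\sum_j\dot w_j\,i\zeta_j,\qquad\eps_2=\sum_jc_j\zeta_j,\qquad\eps_3=\frac{\ddot u+\gamma\dot u}\beta,\qquad\eps_4=\frac{\nabla\phi(x)}\beta,
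\]
and $c_j=(\ddot a_j+\gamma\dot a_j)/\beta$.

Fix $t_*\in(0,1]$ such that $|s-t|\le t_*$ implies $|\tau(s)-\tau(t)|\le2-2h$. We call $s,t$ \emph{close} if $|s-t|\le t_*$. Between close times, $r$ and $\beta$ change by a bounded factor, so we omit their arguments in estimates. Below, $K$ denotes constants independent of $s,t,j$. The symbol $o(\cdot)$ refers to $\min\{s,t\}\to+\infty$ and is uniform in $s,t$.

\begin{lemma}\label{l-err}
\begin{enumerate}
\item[(i)] We have $\|\eps_1\|+\|\eps_2\|=o(r)$, $\|\eps_3\|+\|\eps_4\|=o(r^2)$ and $\langle\eps,\dot x\rangle=o(r^2)$.
\item[(ii)] For close $s,t$ we have $\|\xi(s)-\xi(t)\|+\|g_0(s)-g_0(t)\|\le KrD$, as well as
\[
\|\eps(s)-\eps(t)\|=o(rD),\qquad I:=\int_t^s\langle\eps(\sigma)-\eps(t),\dot x(\sigma)\rangle\,d\sigma=o(r^2D^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We consider only times with $\beta\ge1$ and $\beta r^2\ge1$. The function $a_j$ and its first three derivatives are bounded by $Kr$. Hence $|c_j|+|\dot c_j|\le Kr/\beta$, and $\|\dot x\|\le K\sqrt\beta\,r$ by \eqref{vel}. The functions $x$ and $\nabla\phi(x)$ are bounded, and the derivatives of $u$ are orthogonal to $\C^N$. By \eqref{ident},
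\begin{equation}\label{small}
1/\beta=o(r^2)\qquad\text{and}\qquad r/\sqrt\beta=o(r^2).
\end{equation}

(i) We have $\|\eps_1\|+\|\eps_2\|\le Kr/\sqrt\beta$ and $\|\eps_3\|+\|\eps_4\|\le K/\beta$. Since $\sum_jw_j^2=1$,
\begin{equation}\label{nowork}
\langle\eps_1,\dot x\rangle=2\lambda r^2\sum_jw_j\dot w_j=0 .
\end{equation}
Further, $\langle\eps_2,\dot x\rangle=\sum_jc_j\dot a_j=O(r^2/\beta)$ and $\langle\eps_3+\eps_4,\dot x\rangle=O(r/\sqrt\beta)$. Now use \eqref{small}.

(ii) The indices active at some time between $s$ and $t$ lie in an open interval of length at most $2$. Let $l$ be the least of them. All sums below may then be restricted to $j\in\{l,l+1\}$, and $|j-\tau|\le3$ for these $j$. The first estimate follows, because $\xi$ and $g_0$ arise from $W$ by multiplying the $j$-th coordinate by $rq^{\tau-j}$ and $\lambda rq^{j-\tau}$, respectively.

Put $\alpha_j=q^j(\theta(s)-\theta(t))$ and $\delta_j=|e^{i\alpha_j}-1|$. Then
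\begin{equation}\label{delta}
\delta_j\le K\sqrt\beta\,D,\qquad\big(w_j(s)+w_j(t)\big)\delta_j\le KD,\qquad|\dot w_j(t)|\,\delta_j\le K\beta^{1/4}D.
\end{equation}
The first bound follows from $q^j\Omega\le K\sqrt\beta$. For the second, both $w_j(s)\delta_j$ and $w_j(t)\delta_j$ are at most $\|W(s)-W(t)\|+|w_j(s)-w_j(t)|$. The third follows from the first two and the inequality $(w')^2\le2w\sup|w''|$, which holds because $w\ge0$ on $\R$.

We treat the four errors in turn, writing $I=I_1+I_2+I_3+I_4$ accordingly.

\emph{The term $\eps_1$.} By \eqref{delta},
\[
\|\eps_1(s)-\eps_1(t)\|\le\frac{Kr}{\sqrt\beta}\Big(|s-t|+\sum_j|\dot w_j(t)|\delta_j\Big)\le K\beta^{-1/4}rD.
\]
By \eqref{nowork}, $I_1=-\langle\eps_1(t),\xi(s)-\xi(t)\rangle$. As $\eps_1(t)\perp\xi(t)$ and $\langle i\zeta_j(t),\zeta_j(s)\rangle=\sin\alpha_j$, we get
\[
|I_1|\le\frac{Kr^2}{\sqrt\beta}\,\Big|\sum_jq^{l-j}\dot w_j(t)w_j(s)\sin\alpha_j\Big| .
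\]
Replacing $w_j(s)$ by $w_j(t)$ changes the sum by at most $K|s-t|\sum_j|\dot w_j(t)|\delta_j\le K\beta^{1/4}D^2$. The new sum equals
\[
\mu\big(\sin\alpha_l-q^{-1}\sin(q\alpha_l)\big),\qquad\text{where }\mu=w_l(t)\dot w_l(t)=-w_{l+1}(t)\dot w_{l+1}(t).
\]
Here we use that $q$ is rational. We claim that
\begin{equation}\label{res}
|\sin\alpha-q^{-1}\sin(q\alpha)|\le K\big(|e^{i\alpha}-1|^2+|e^{iq\alpha}-1|^2\big)\qquad\forall\alpha\in\R .
\end{equation}
Let $m$ be the denominator of $q$ in lowest terms. Both sides of \eqref{res} are $2\pi m$-periodic, and the right-hand side vanishes only on $2\pi m\Z$. Near $0$ it is comparable to $\alpha^2$, while the left-hand side is $O(|\alpha|^3)$. So \eqref{res} follows by compactness.

By \eqref{res} and \eqref{delta}, the new sum is bounded in absolute value by
\[
K\sum_j\big(w_j(t)\delta_j\big)\big(|\dot w_j(t)|\delta_j\big)\le K\beta^{1/4}D^2.
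\]
Thus $|I_1|\le K\beta^{-1/4}r^2D^2$.

\emph{The term $\eps_2$.} Since $\|\dot\eps_2\|\le Kr/\sqrt\beta$, we have $\|\eps_2(s)-\eps_2(t)\|\le K\beta^{-1/2}rD$. Moreover,
\[
I_2=\sum_j\int_t^s\big(c_j(\sigma)-c_j(t)\big)\dot a_j(\sigma)\,d\sigma+\sum_jc_j(t)a_j(s)(1-\cos\alpha_j).
\]
As $1-\cos\alpha_j=\delta_j^2/2$, the first two bounds in \eqref{delta} give $|I_2|\le K\beta^{-1/2}r^2D^2$.

\emph{The term $\eps_3$.} We have $\|\dot\eps_3\|\le K/\beta$, and $\eps_3$ is orthogonal to $\C^N$. Hence $\|\eps_3(s)-\eps_3(t)\|\le KD/\beta$ and $|I_3|\le KD^2/\beta$.

\emph{The term $\eps_4$.} From $\|x(s)-x(t)\|\le KD$ we get $\|\eps_4(s)-\eps_4(t)\|\le KD/\beta$. Integration by parts gives
\[
I_4=\frac{\phi(x(s))-\phi(x(t))-\langle\nabla\phi(x(t)),x(s)-x(t)\rangle}{\beta(t)}-\int_t^s\frac{\dot\beta(\sigma)}{\beta(\sigma)^2}\big[\phi(x(s))-\phi(x(\sigma))\big]d\sigma .
\]
By \eqref{smooth} and the bound on $\dot x$, we have $|I_4|\le K(1/\beta+r/\sqrt\beta)D^2$.

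Since $\beta\to+\infty$ and \eqref{small} holds, all these bounds are of the required order.
\end{proof}

We come to the main result.

\begin{theorem}\label{th-main}
Assume $(D_1)$--$(D_3)$, let $\kappa>1$, and put $k=\liminf_{t\to+\infty}t^{-1}\log\beta(t)$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $k>p_\kappa\gamma$ and $C$ has codimension at least $n_0$, where $n_0$ is a finite number depending only on $\kappa$ and $k/\gamma$;
\item[(b)] $k>\gamma$, $C$ has codimension at least $4$, and $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $k/\gamma$.
\end{enumerate}
Then there is a function $\psi$ with $\argmin\psi=C$ such that $(H_\psi)$, $(H_\phi)$, $(Q_\kappa)$ and $(H)$ hold, and such that some trajectory of \eqref{sys} satisfies
\[
\|x(t)-u(t)\|\to0,\qquad\|\dot x(t)\|\to+\infty,\qquad\beta(t)\psi(x(t))\to+\infty\qquad(t\to+\infty).
\]
\end{theorem}

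\begin{proof}
Choose $p<\min\{2,k/\gamma\}$, with $p>p_\kappa$ in case (a) and $p>1$ in case (b). Then $e^{-p\gamma t}\beta(t)\to+\infty$. Lemma \ref{l-adm} provides an admissible triple $(p,\kappa,N)$. It defines $n_0=2N$ in case (a), and $\kappa_0$ in case (b), where $N=2$. Let $x$ and $g$ be given by \eqref{defg}, and put
\[
f=f_0+f_1,\qquad f_1(t)=\int_t^{+\infty}\langle\eps(\sigma),\dot x(\sigma)\rangle\,d\sigma .
\]
Since $\int_t^\infty r^2\le Kr(t)^2$, Lemma \ref{l-err}(i) gives $f_1=o(r^2)$. We check the three conditions of Lemma \ref{l-int} for the family $(x(t),g(t),f(t))_{t\ge T}$, with $T$ large.

\emph{Condition (a).} Let $\G(s,t)$ be its left-hand side. As $g_0$ is orthogonal to $C-C$,
\begin{align*}
\G-\G_0={}&\big[f_1(s)-f_1(t)+\langle\eps(t),x(s)-x(t)\rangle\big]\\
&+\langle g_0(s)-g_0(t),\eps(s)-\eps(t)\rangle-\tfrac12\|\eps(s)-\eps(t)\|^2 .
\end{align*}
Suppose that $s,t$ are close. The bracket equals $-I$, so $\G-\G_0=o(\bar r^2D^2)$ by Lemma \ref{l-err}(ii), and here $D\le3$.

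Suppose that $s,t$ are not close. Then $D>t_*$. By Lemma \ref{l-err}(i) and the boundedness of $x$,
\[
\langle\eps(t),x(s)-x(t)\rangle=\langle(\eps_1+\eps_2)(t),\xi(s)-\xi(t)\rangle+\langle(\eps_3+\eps_4)(t),x(s)-x(t)\rangle=o(\bar r^2).
\]
The other terms of $\G-\G_0$ are also $o(\bar r^2)$. In both cases $\G-\G_0=o(\bar r^2\min\{1,D^2\})$. By Lemma \ref{l-gap}, $\G(s,t)\ge0$ for all $s,t\ge T$ once $T$ is large.

\emph{Condition (b).} The set $C$ is bounded, and $g_0,\eps_1,\eps_2$ are orthogonal to $C-C$. So, uniformly in $z\in C$,
\begin{align*}
f+\langle g,z-x\rangle+\tfrac12\|g\|^2&=f_0-\langle g_0,\xi\rangle+\tfrac12\|g_0\|^2+o(r^2)\\
&\le-\lambda r^2\Big(1-\frac1p-\frac\lambda2q^{-2h}\Big)+o(r^2).
\end{align*}
By \eqref{P2}, this is negative for large $t$.

\emph{Condition (c).} Since $u(t)\in C$, \eqref{basic} gives
\[
d_C(x-g)\le\|\xi-g\|\le\big(q^{-h}-\lambda q^h+o(1)\big)r,\qquad2f-\|g\|^2\ge\Big(\frac{2\lambda}p-\lambda^2q^{-2h}+o(1)\Big)r^2 .
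\]
By \eqref{P3}, the condition holds for large $t$.

Lemma \ref{l-int} now yields $\psi$ with $\nabla\psi(x(t))=g(t)$ and $\psi(x(t))=f(t)$ for $t\ge T$. Condition $(H)$ holds by Remark \ref{rem-H}. By \eqref{defg}, $x$ solves \eqref{sys} on $[T,+\infty)$. Solving \eqref{sys} backwards from $T$ gives a trajectory on $[0,+\infty)$ that agrees with $x$ for $t\ge T$. Finally, \eqref{ident}, \eqref{basic} and \eqref{vel} give
\[
\|x-u\|\le q^{-h}r\to0,\qquad\|\dot x\|^2\ge\lambda\beta r^2\to+\infty,\qquad\beta\psi(x)=\big(\lambda/p+o(1)\big)\beta r^2\to+\infty.\qedhere
\]
\end{proof}

\begin{remark}
Let $\beta(t)=e^{kt}$. Then all hypotheses of \cite{BC} hold in Theorem \ref{th-main}, except $k<\gamma$. If $u$ is a constant in $C\setminus S$, the trajectory and its time averages converge strongly to a point that does not solve \eqref{opt}. Among the conclusions of the main theorem of \cite{BC}, only $\psi(x(t))\to0$ then remains true. If $u$ is periodic and $\phi\circ u$ is not constant, neither $x(t)$ nor $\phi(x(t))$ has a limit.
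\end{remark}

\section{The critical growth rate and the role of the dimension}\label{sec5}

From now on $\beta(t)=e^{kt}$ with $k>0$. The thresholds can be seen on the strongly convex model problem
\begin{equation}\tag{$M_n$}
\HH=\R^n,\qquad\phi=\tfrac12\|\cdot\|^2,\qquad C=[-1,1]\times\{0\}^{n-1},
\end{equation}
whose only solution is $0$.

\begin{theorem}\label{th-thr}
\begin{enumerate}
\item[(i)] Let $\kappa>1$. If $k\le p_\kappa\gamma$, then under $(H_\psi)$, $(H_\phi)$ and $(Q_\kappa)$ every trajectory converges weakly to a point of $S$. If $k>p_\kappa\gamma$, then for some $n$ the problem $(M_n)$ has a penalty satisfying $(H_\psi)$ and $(Q_\kappa)$ with a trajectory that converges to a maximizer of $\phi$ on $C$.
\item[(ii)] If $k\le\gamma$, then under $(H_\psi)$, $(H_\phi)$ and $(H)$ every trajectory converges weakly to a point of $S$. If $k>\gamma$, then $(M_5)$ has a penalty satisfying $(H_\psi)$ and $(H)$ with a trajectory that converges to a maximizer of $\phi$ on $C$.
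\end{enumerate}
\end{theorem}

\begin{proof}
The convergence statements follow from Theorem \ref{th-conv} and Remark \ref{rem-H}. For the others, apply Theorem \ref{th-main} with $u\equiv(1,0,\dots,0)$.
\end{proof}

We finally show that no single dimension $n$ can serve for all $k>p_\kappa\gamma$ in (i). The reason is that in finite dimension $(F_{p_\kappa})$ can be nearly an equality only on a sparse set of levels of $\psi$.

\begin{proposition}\label{prop-dim}
For all $\gamma>0$, $\kappa>1$ and $n\ge2$ there is $k_1>p_\kappa\gamma$ with the following property. If $k\le k_1$ and $\psi$ is a penalty for $(M_n)$ satisfying $(H_\psi)$ and $(Q_\kappa)$, then every trajectory of \eqref{sys} converges to $0$.
\end{proposition}

\begin{proof}
After multiplying $\beta$ by a constant we may take $L=1$. Let $\eta\in(0,\frac12]$. Call $x$ \emph{bad} if $\langle\nabla\psi(x),x\rangle<(p_\kappa+\eta)\psi(x)$. A \emph{bad level} is a number $\log\psi(x)\le0$ with $x$ bad.

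\emph{Step 1.} We show that there are $\Lambda$ and $J$, depending only on $\kappa$ and $n$, with the following property. For every $M>0$ and all $\eta\le\eta_0(M,\kappa)$, the bad levels in any interval of length $2M$ are covered by $J$ intervals of length $2\Lambda$.

Let $x$ be bad, with $f=\psi(x)\le1$ and $g=\nabla\psi(x)$, and let $g^1$ be the first coordinate of $g$. By \eqref{coco} and \eqref{PL},
\[
(p_\kappa+\eta)f>\langle g,x\rangle\ge f+\tfrac12\|g\|^2+|g^1|\ge p_\kappa f+|g^1| .
\]
This gives
\[
|g^1|\le\eta f,\qquad\langle g,x\rangle-f-\tfrac12\|g\|^2\le\eta f,\qquad\langle g,x-g\rangle\ge(2-p_\kappa-\eta)f.
\]
Let $(\tilde x,\tilde f,\tilde g)$ be another such triple, with $\tilde f\le f$. The left inequality in \eqref{smooth} and the middle estimate above give $\langle g,\tilde x-\tilde g\rangle\le\tilde f+\eta f$.

Let $P$ be the projection onto the last $n-1$ coordinates, and put
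\[
a=\frac{Pg}{\sqrt f},\qquad\tilde a=\frac{P\tilde g}{\tilde f^{1/2}},\qquad b=\frac{P(\tilde x-\tilde g)}{\tilde f^{1/2}}.
\]
Since $\|\nabla\psi\|^2\le2\psi$ and $d_C^2\le2\kappa\psi$, the vectors $a,\tilde a,b$ and $\tilde x-\tilde g$ are bounded in terms of $\kappa$. The preceding estimates therefore yield, with $K=K(\kappa)$,
\[
\langle\tilde a-a,b\rangle\ge2-p_\kappa-(\tilde f/f)^{1/2}-K\eta\,(f/\tilde f)^{1/2}.
\]
Define $\Lambda$ and $\eta_0$ by $e^{-\Lambda/2}=K\eta_0e^M=(2-p_\kappa)/3$. If $\Lambda\le\log(f/\tilde f)\le2M$, then $\|\tilde a-a\|\ge c(\kappa)>0$. A bounded set in $\R^{n-1}$ contains only boundedly many points separated in this way. So a $\Lambda$-separated set of bad levels in an interval of length $2M$ has at most $J(\kappa,n)$ elements. A maximal such set gives the covering.

\emph{Step 2.} Put $k_1=(p_\kappa+\eta/8)\gamma$ and $\gamma'=(1-\eta/8)\gamma$. By Theorem \ref{th-conv} we may assume $p_\kappa\gamma<k\le k_1$. Along a nonzero trajectory, consider the positive function
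\[
U=\tfrac12\|\dot x+\gamma'x\|^2+\tfrac12\big(1+\gamma'(\gamma-\gamma')\big)\|x\|^2+\beta\psi(x).
\]
It satisfies
\[
\dot U=-(\gamma-\gamma')\|\dot x\|^2-\gamma'\|x\|^2+\beta\big(k\psi(x)-\gamma'\langle\nabla\psi(x),x\rangle\big).
\]
The last term is at most $\frac12\gamma\eta\beta\psi(x)$ by Lemma \ref{l-flat}. It is at most $-\frac12\gamma\eta\beta\psi(x)$ when $x$ is not bad. So there is $c_1\in(0,\gamma)$, depending only on $\gamma$, such that
\[
\dot U\le-2c_1\eta U+\gamma\eta\beta\psi(x)\,1_{\{x\text{ bad}\}} .
\]
In particular $\dot U\le\gamma\eta U$, and $y:=\log(U/\beta)$ satisfies $\dot y\le-\gamma/2$.

Consider times with $y\le0$, and put $\Lambda'=\log(\gamma/c_1)$. Call a time \emph{exceptional} if $[y-\Lambda',y]$ contains a bad level. At all other times, either $x$ is not bad or $\gamma\beta\psi(x)\le c_1U$, and so $\dot U\le-c_1\eta U$.

Let $M\ge\Lambda'$, and split time into consecutive intervals on each of which $y$ drops by $M$. By Step 1, the exceptional times in such an interval have measure at most $T_0:=2J(2\Lambda+\Lambda')/\gamma$. If the interval has length $T$, the increment of $\log U$ over it equals $kT-M$. It is also at most $\eta(2\gamma T_0-c_1T)$.

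Fix $M\ge\Lambda'$ with $c_1M/(6\gamma)\ge2\gamma T_0+1$, and then take $\eta=\min\{\frac12,\eta_0(M,\kappa)\}$. Since $k\le3\gamma$, the increment is at most $-M/2$ if $T\le M/(6\gamma)$, and at most $-\eta$ otherwise. Within each interval, $U$ grows by at most the factor $e^{\gamma\eta T_0}$. Hence $U\to0$, and so $x(t)\to0$.
\end{proof}

\begin{remark}
We have not determined the critical rate for a fixed dimension and a fixed $\kappa$, nor whether dimension $5$ in Theorem \ref{th-thr}(ii) can be lowered. For $\kappa=1$, where $\psi$ is a multiple of $d_C^2$, we have proved only that $k\le2\gamma$ is sufficient. Theorem \ref{th-main} produces one trajectory for each penalty, and we make no claim about how many initial data behave in the same way.
\end{remark}

\end{document}
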